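# Real-time heuristic search with tethered tie breaking takes linear expected time among subcritical random obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract** Agents that move to given coordinates in unknown terrain can limit each search to their surroundings (real-time heuristic search) or keep repairing a complete path (incremental heuristic search). Koenig and Sun observed that the real-time method LSS-LRTA\* outperforms the incremental method D\* Lite among random obstacles but follows much longer trajectories in mazes. In this article, we analyze both methods on four-neighbor grids with unit costs and Manhattan distances as h-values. We first develop tethered tie breaking, which settles only choices that LSS-LRTA\* leaves open. Our main result holds for every fixed lookahead and every density of independently blocked cells below the percolation threshold (about 40.7%). Given that the goal is reachable, the expected trajectory length and search time of LSS-LRTA\* with this rule are linear in the Manhattan distance from start to goal, regardless of the size of the grid. The same bound holds deterministically if all obstacles have bounded size. In contrast, obstacles of bounded size can lead D\* Lite arbitrarily far from a goal that is 18 moves away, however it breaks ties. Finally, for lookahead one and random tie breaking, we determine the exact distribution of the learned h-values in acyclic mazes. The expected trajectory length between random rooms of a uniformly random $N\times N$ maze is then $\Theta(N^3)$.

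**Keywords** Real-time search · Incremental search · Tie breaking · Average-case analysis · Percolation

## 1 Introduction

A game character that is sent across an unexplored map has to start moving at once and learns about obstacles only as it passes them. Real-time heuristic search lets it look a bounded number of cells ahead and raise its estimates of the goal distances (= h-values) when they prove too small. Incremental heuristic search lets it always follow a path to the goal that is shortest given what it has seen.

Koenig and Sun [8] introduced the real-time method LSS-LRTA\* and compared it experimentally with the incremental method D\* Lite [7]. In mazes, LSS-LRTA\* with lookahead one and Manhattan distances needed about 90 times as many moves as D\* Lite. On grids with 25% randomly blocked cells, LSS-LRTA\* with moderate lookaheads was faster and even followed shorter trajectories. They concluded that real-time search does well when the h-values are generally not misleading.

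The available theory does not explain this conclusion. It bounds the trajectory length of LSS-LRTA\* by the square of the number of cells. Moreover, the h-values among random obstacles are far from accurate. Their error can grow linearly with the distance to the goal, and large grids contain large traps. We therefore ask whether an agent with bounded lookahead can cross such terrain with an effort proportional only to the distance that it has to cover. We prove the following for four-neighbor grids with unit costs and Manhattan distances:

- **Random obstacles.** With a suitable tie-breaking rule and any fixed lookahead, the expected effort of LSS-LRTA\* on solvable tasks is linear in this distance at every density below the percolation threshold (Theorem 4). Above the threshold, distant cells are almost never connected. Some assumption about ties is necessary (Proposition 1).
- **Small obstacles.** If all obstacles have bounded size, then the same method follows trajectories within a constant factor of optimal (Theorem 2). D\* Lite has no such guarantee under any tie-breaking rule (Theorem 3).
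- **Mazes.** With lookahead one and random tie breaking, the learned h-values in an acyclic maze behave like a random walk indexed by the maze (Theorem 5). In uniformly random mazes, the expected trajectory is therefore polynomially longer than that of D\* Lite (Theorem 6).

## 2 Navigation tasks

The terrain is an $N\times N$ grid of blocked and unblocked cells. The agent moves in the four compass directions at unit cost from $s_{\rm start}$ to $s_{\rm goal}$. It observes the four neighbors of each cell that it visits and remembers them. The initial h-value $h_0(x)$ is the Manhattan distance from cell $x$ to the goal. We write $L=h_0(s_{\rm start})$, $T$ for the number of moves (= trajectory length), and $\mathrm{dist}(x,y)$ for the length of a shortest unblocked path. We assume that the goal is reachable unless stated otherwise.

Two cells *touch* if they share a side or a corner. An *obstacle* is a maximal set of blocked cells that is connected under touching. The *presumed graph* consists of all cells that the agent has not observed to be blocked. Both search methods plan in this graph (= freespace assumption).

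### 2.1 Incremental heuristic search

D\* Lite always moves the agent along a shortest path to the goal in the presumed graph. Mudgal et al. [13] showed that the worst-case trajectory length of this strategy on grids with $n$ cells is $O(n\log n)$ and $\Omega(n\log n/\log\log n)$.

### 2.2 Real-time heuristic search

LSS-LRTA\* with lookahead $k\ge1$ repeats the following *iteration*, where $v$ is the current cell.

1. It runs A\* from $v$ in the presumed graph until $k$ cells have been expanded or the goal has the smallest f-value in *OPEN*. A tree pointer changes only when a g-value strictly decreases.
2. It selects a cell with the smallest f-value $F$ in *OPEN* as its *target*, and selects the goal if possible.
3. It replaces the h-value of every expanded cell with the minimum, over the cells in *OPEN*, of the distance to that cell plus the h-value of that cell.
4. It moves along the A\* tree path until it reaches the target or observes that the path is blocked.

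For $k=1$, this is LRTA\* [9]. Koenig and Sun [8] proved $T=O(n^2)$ for all lookaheads. Sturtevant and Bulitko [15] proved superlinear lower bounds for LRTA\* under conditions that include poor tie breaking. Hernández and Baier [4] obtained large experimental gains by changing the target selection to avoid depressions of the h-values. We know of no earlier bound for LSS-LRTA\* among random obstacles that is linear in $L$.

Special-purpose strategies can cross such terrain efficiently. The Bug methods of Lumelsky and Stepanov [11] follow obstacle boundaries. Angel et al. [1] route in randomly faulty meshes with a linear expected number of probes all the way to the percolation threshold. These strategies do not learn h-values. Our contribution is to obtain a linear bound for LSS-LRTA\* itself, whose moves are dictated by its learned h-values except for ties.

## 3 Tethered tie breaking

An agent in a depression faces two dangers. It can drift away from the depression without finding the nearby exit, and it can retreat so far that it relearns terrain that it has already crossed. We prevent the first by attaching the agent to a path of visited cells (= tether). We prevent the second by discarding the tether whenever the agent gets closer to the goal than before.

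The tether is related to the backtracking stack of SLA\* [14] and its piecewise version [2]. Discarding it after progress resembles enforced hill-climbing [5]. The difficulty here is that LSS-LRTA\* cannot backtrack at will. It must move to a cell with the smallest f-value, along a path that may contain unobserved cells, and one update can raise the far end of the tether.

### 3.1 Formalization of tethered tie breaking

The agent stores a number *record*, initially infinite, and a stack of cells $t_0,\dots,t_\ell$ (the tether). Cell $t_0$ is the current cell $v$, and cell $t_\ell$ is the *anchor*. Figure 1 shows one iteration.

> 1. If $h_0(v)<\mathit{record}$, then set $\mathit{record}:=h_0(v)$ and replace the tether with $(v)$ (= reset).
> 2. Run the A\* search with arbitrary tie breaking. Let $J=(F-h(v))/2$. If the target is not the goal and $J\le\ell$, then discard this search and repeat it with the following choices. Among the cells with the smallest f-value in *OPEN*, expand a tether cell first if this f-value is less than $F$ and last if it equals $F$. Select $t_J$ as the target if it is still in *OPEN*, unless the goal has to be selected.
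> 3. Update the h-values, and distinguish three cases.
>    - (a) If the target is the goal, then replace the tether with $(v)$ (= reset).
>    - (b) Otherwise, if $J>\ell$, then replace the tether with $(v)$ (= shift).
>    - (c) Otherwise, remove $t_0,\dots,t_{J-1}$ from the tether.
> 4. Move the agent. Push every cell that it enters after leaving $v$ in Cases (a) and (b), or after leaving $t_J$ in Case (c).

**Fig. 1** One iteration of LSS-LRTA\* with tethered tie breaking

All remaining ties can be broken arbitrarily on the basis of what the agent has observed. The rule adds at most one search and $O(k)$ stack operations to an iteration, so the time per iteration depends only on $k$. Every iteration results in at least one move, so the total search time is $O(T)$ for fixed $k$. Since the rule settles only ties, all properties proved in [8] continue to hold.

### 3.2 Illustration of tethered tie breaking

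Assume that $k=3$ and that the agent has descended a dead-end corridor with h-values $9,8,7,6,5$. These cells form the tether, and $t_0,\dots,t_4$ have f-values $5,7,9,11,13$. A\* expands $t_0,t_1,t_2$, so $F=11$ and $J=3$. If $t_2$ has a side exit with h-value 8, then this exit ties with $t_3$. The rule selects $t_3$.

If the tether had ended at $t_2$, then the anchor would have shifted to $t_0$. It would have moved by two cells while its h-value rose by four, from 7 to 11. The analysis rests on the fact that the h-value of the anchor rises faster than the anchor moves.

### 3.3 Analysis of tethered tie breaking

We use the following properties of A\* and LSS-LRTA\* [8, Sect. 3.3].

**(P1)** Only the h-values of expanded cells change. The h-values never decrease and remain consistent on the presumed graph. Thus $h(x)\le \mathrm{dist}(x,y)+h(y)$. Updates preserve the parity of each h-value because the grid is bipartite. Hence neighboring h-values differ by exactly one, and $J$ is a nonnegative integer.

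**(P2)** Let $f^*(x)$ be $h(x)$ plus the distance from $v$ to $x$ in the presumed graph. A\* expands cells in order of nondecreasing $f^*$, with correct g-values. If the target is not the goal, then $F$ is therefore the $(k+1)$st smallest value of $f^*$, however ties are broken. Expanded cells are within $k-1$ moves of $v$, and the target is within $k$ moves. In particular, $F\le h(v)+2k$.

**(P3)** After the update, $h(v)=F$, and the h-values decrease by one with each move along the path to the target. By telescoping, the number of moves in any sequence of consecutive iterations is

$$h_{\rm first}-h_{\rm last}+\sum_{\text{iterations}}\bigl(F-h(v)\bigr).\tag{1}$$

Here $h(v)$ is taken before the update, and $h_{\rm first}$ and $h_{\rm last}$ are the h-values of the current cell at the beginning and end of the sequence.

**Lemma 1** *At the beginning of every search, the tether is a path of visited cells with $t_0=v$ and $h(t_j)=h(v)+j$. Case (c) changes neither the anchor nor its h-value. In a shift, $\ell\le k-1$, and the new h-value of the new anchor exceeds the old h-value of the old anchor by at least $\ell+2$.*

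*Proof* We use induction on the iterations. A tether of one cell has the required form. In general, consistency implies that the tether is a shortest path in the presumed graph, so $f^*(t_j)=h(v)+2j$.

In Cases (a) and (b), the new tether has the required form by (P3). In Case (b), all $\ell+1$ tether cells have $f^*<F$ and were expanded, so $\ell\le k-1$. The new anchor has h-value $F\ge h(v)+2\ell+2=h(t_\ell)+\ell+2$.

Now consider Case (c). We first show, by induction on $j$, that the tree pointer of $t_j$ is $t_{j-1}$ for $1\le j\le J$. Cell $t_{j-1}$ is in *OPEN* with f-value $h(v)+2(j-1)<F$ before any cell with this f-value is expanded, because it is either $v$ or was generated by $t_{j-2}$. It is therefore the first cell with this f-value to be expanded. Any other neighbor $w$ of $t_j$ at distance $j-1$ from $v$ has $h(w)\ge h(t_j)-1$ and thus $f^*(w)\ge f^*(t_{j-1})$. Hence $t_{j-1}$ is the first cell to give $t_j$ its final g-value.

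Next we show that the path to the target passes through $t_J$. This is clear if $t_J$ remains in *OPEN*, since it is then the target. Otherwise, $t_J$ was expanded when it was the only cell with f-value $F$ in *OPEN*. Every cell that has f-value $F$ in *OPEN* afterwards received its g-value from $t_J$ or from a cell expanded after $t_J$. Its tree path thus passes through $t_J$, and all later cells on this path have f-value $F$.

Consequently, the old h-values decrease by one per move from $t_\ell$ along the tether to $t_J$ and onward to the target. The update does not change the h-value of the target. By (P1), it then cannot change any h-value on this descending path.

Finally, the agent observes nothing new at $t_1,\dots,t_J$ because it has visited these cells before. It thus does not stop before $t_J$. The cells that it enters afterwards extend $t_\ell,\dots,t_J$ to a tether of the required form. □

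We divide the iterations into *stages* according to the value of *record* after Step 1. For $m>k$, the iterations with $\mathit{record}=m$, if there are any, form the *ordinary stage* $m$. The iterations with $\mathit{record}\le k$ form the *final stage*. There are at most $L$ stages.

The *exit distance* $\rho$ of ordinary stage $m$ is the length of a shortest unblocked path from its first cell to a cell with $h_0\le m-k$. The exit distance of the final stage is the largest value of $\mathrm{dist}(x,s_{\rm goal})$ over all reachable cells $x$ with $h_0(x)\le k$.

**Theorem 1** *With tethered tie breaking and lookahead $k$, a stage with exit distance $\rho$ contains at most $25(k\rho)^3$ moves.*

Theorem 1 gives a precise meaning to h-values that are not misleading, namely that the exit distances are small. The bound depends neither on the total error of the h-values nor on what was learned in earlier stages.

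*Proof* Consider ordinary stage $m$ with first cell $a_0$. All searches up to the end of this stage start at cells with $h_0\ge m$. By (P2), the goal is never the target, and cells with $h_0\le m-k$ keep their initial h-values. By (P1),

$$h(x)\le \mathrm{dist}(x,a_0)+\rho+m-k\tag{2}$$

holds throughout the stage.

Let $a_i$ be the anchor after $i$ shifts and $H_i$ its h-value. Let $\Lambda_i$ be the sum of the tether lengths $\ell$ at these shifts. Then $\mathrm{dist}(a_0,a_i)\le\Lambda_i\le(k-1)i$. Since $H_0\ge m$, Lemma 1 and (2) give

$$m+\Lambda_i+2i\;\le\;H_i\;\le\;\Lambda_i+\rho+m-k.$$

Thus $i\le\rho/2$, $\Lambda_i\le(k-1)\rho/2$ and $H_i<m+k\rho$.

Every search of the stage starts at a cell $v$ with $m\le h(v)=H_i-\ell$ for the current $i$ and $\ell$. Hence $\ell<k\rho$ and $\mathrm{dist}(a_0,v)<2k\rho$, which leaves at most $8(k\rho)^2$ possibilities for $v$. Also, $F\le h(v)+2k\le m+3k\rho$. Since h-values never decrease, the terms of the sum in (1) that belong to one cell add up to at most $3k\rho$. Finally, $h_{\rm first}\le\rho+m-k$ and $h_{\rm last}\ge m-k$. Every initial part of the stage therefore contains at most $\rho+24(k\rho)^3$ moves.

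In the final stage, every reset happens at a cell $a_0$ with $h_0(a_0)\le k$, so $h(x)\le\mathrm{dist}(x,a_0)+\rho$. Counting shifts from the most recent reset gives $\Lambda_i+2i\le H_i\le\Lambda_i+\rho$, and thus $H_i\le k\rho$. Every search then starts at a cell with $h_0(v)\le h(v)\le k\rho$. There are at most $8(k\rho)^2$ such cells, $F\le3k\rho$, and $h_{\rm first}\le\rho$. The same bound follows from (1). □

## 4 Analytical comparison of LSS-LRTA\* and D\* Lite

We first bound exit distances by obstacle sizes. For an obstacle $K$, let $\partial K$ be the set of cells outside $K$ that touch $K$. These cells are unblocked, and there are at most $8|K|$ of them. The following parity argument is standard [16].

**Lemma 2** *Let $K$ be an obstacle. Let $A$ be a set of unblocked cells such that any two neighboring cells of $\partial K$ are both in $A$ or both outside $A$. Then every closed walk in the grid, through blocked or unblocked cells, uses edges between $A$ and $K$ an even number of times.*

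*Proof* Every closed walk is a sum modulo two of four-cycles, so it suffices to consider a four-cycle that meets $K$. Its cells outside $K$ belong to $\partial K$. Each maximal run of them lies entirely inside or outside $A$ and is joined to $K$ by exactly two edges of the cycle. □

For ordinary stage $m$, let $x_0,\dots,x_m$ be the path that leads from its first cell to the goal, first horizontally and then vertically, ignoring obstacles. Let $M_m$ be the size of the largest obstacle that contains one of $x_1,\dots,x_k$. Let $M_{\rm final}$ be the size of the largest obstacle that contains a cell with $h_0\le k$. In both cases, the value is one if there is no such obstacle. We set $c_k=25(8k^2)^3$.

**Lemma 3** *With tethered tie breaking, ordinary stage $m$ contains at most $c_kM_m^3$ moves, and the final stage contains at most $c_kM_{\rm final}^3$ moves.*

*Proof* Let $x_i$ be reachable and let $x_{i+1}$ belong to an obstacle $K$. Let $A$ be the set of cells that can be reached from $x_i$ within $\partial K$. Follow $x_i,\dots,x_m$ and return to $x_i$ along an unblocked path. This closed walk starts with an edge between $A$ and $K$. By Lemma 2, it contains a second such edge, which cannot be on the unblocked path. Thus $x_j\in A$ for some $j>i$, and $\mathrm{dist}(x_i,x_j)\le8|K|$. If $x_{i+1}$ is unblocked instead, then a single move increases the index.

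At most $k$ such steps lead from $x_0$ to an index of at least $k$. Hence $\rho\le8kM_m$. The same argument, started at any reachable cell with $h_0\le k$, gives $\rho\le8kM_{\rm final}$ for the final stage. Now apply Theorem 1. □

### 4.1 Grids with small obstacles

Adding the bounds of Lemma 3 over the at most $L$ stages proves the following theorem.

**Theorem 2** *If every obstacle has at most $r\ge1$ cells, then LSS-LRTA\* with tethered tie breaking and lookahead $k$ reaches the goal with at most $c_kr^3L$ moves.*

One might expect that searching all the way to the goal can only help in such benign terrain. The next theorem shows otherwise.

**Theorem 3** *For all sufficiently large $N$, there is an $N\times N$ grid in which every obstacle has at most 66 cells and the goal can be reached in 18 moves, but every agent that always follows a shortest path in the presumed graph moves to distance $\Omega(N)$ from the goal. On the unbounded version of this grid, such an agent never reaches the goal.*

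Theorem 3 applies to D\* Lite with any tie-breaking rule. On the same grids, the trajectory length of LSS-LRTA\* with tethered tie breaking and any fixed lookahead is bounded independently of $N$.

```
. . . . . . . . # o # # # d .
. . . . . . . . # o o o o o #
. . . . . . . . . # # # # o #
. . . . . . . . . . . . # o #
. # # # # # # # # # . . # o #
# o o o o o o o o o d . # o #
# o # # # # # # # o # . # o #
# o # . . . . . # o # . # o #
# o # # # d . . # o # # # o #
# o o o o S # . # o o o o o #
. # # # # # . . . # # # # # .
```

**Fig. 2** Beginning of the corridor [S = start; o = corridor; d = door; # = blocked cell; the goal is six cells west and six cells south of the start]

*Proof* Put the goal at $(0,0)$ and the start at $(6,6)$. A corridor leaves the start and repeats the moves

$$\mathrm W^4\,\mathrm N^4\,\mathrm E^8\,\mathrm S^4\,\mathrm E^4\,\mathrm N^8,$$

which advance it by $(8,8)$. A *junction* is a cell from which a westward or southward run begins. Its *door* is its northern neighbor in the first case and its eastern neighbor in the second. We block all neighbors of corridor cells that are neither corridor cells nor doors (Fig. 2). Both coordinate axes remain unblocked, and the moves $\mathrm N\,\mathrm E^2\,\mathrm S^7\,\mathrm W^8$ lead from the start to the goal.

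The corridor is a self-avoiding path in a lattice with spacing four, so walls along disjoint edges of this lattice do not touch. The left and right walls touch only behind the start, and a door cuts each of them once per period. Every obstacle thus borders at most 33 consecutive corridor cells and has at most 66 cells.

Call a move *uphill* if it increases $h_0$. A path from $v$ to the goal with $u$ uphill moves has length $h_0(v)+2u$. Assume that the agent has followed the corridor up to $v$. We show that every shortest path in the presumed graph continues forward. The two halves of a period are mirror images, so we consider the first half and take coordinates relative to its junction. All corridor cells before the junction have negative y-coordinates.

- If $v=(-i,0)$ with $0\le i\le3$, then the presumed graph contains a path west to the column of the goal and then south, with no uphill moves. Moving east or through the door is uphill. Moving south from the junction, if possible, commits a simple path to the corridor as far as the previous junction, which takes four uphill moves.
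- If $v=(-4,j)$ with $0\le j\le3$, then it contains a path that moves north once, then west and then south. This path has one uphill move.
- If $v=(i,4)$ with $-4\le i\le3$, then it contains a path that moves east once, north twice, then west and then south. This path has three uphill moves.

In the last two cases, the only alternative is to move backward. This commits a simple path to the corridor as far as the junction, which takes four uphill moves. Thus the agent always moves forward. On the grid $\{0,\dots,N-1\}^2$, the argument applies for at least $\lfloor N/8\rfloor-2$ periods. □

### 4.2 Grids with random obstacles

We now block each cell independently with probability $q$. Let $\kappa$ be the size of the obstacle that contains a given cell of the unbounded grid $\mathbb Z^2$, with $\kappa=0$ if the cell is unblocked. Let $q_c=1-p_c$, where $p_c$ is the site percolation threshold of the square lattice.

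We use the classical result that $\kappa$ has an exponentially decreasing tail for every $q<q_c$ [6]. Numerically, $q_c\approx0.407$. It is proved that $q_c>0.32$ [18], so the density used in [8] is covered. For $q>q_c$, the probability that two cells are connected decreases exponentially with their distance [3, 6].

Let $\mathcal C$ be the event that an unblocked path connects the start and the goal.

**Theorem 4** *For every $q<q_c$ and every lookahead $k$, there is a constant $C(q,k)$ such that LSS-LRTA\* with tethered tie breaking satisfies*

$$\mathbb E[T\mid\mathcal C]\le C(q,k)\,L$$

*for all grid sizes and all start and goal cells. Its expected total search time given $\mathcal C$ is also $O(L)$.*

The order of growth is optimal since every agent needs at least $L$ moves. For comparison, the first search of D\* Lite is an A\* search from the goal that breaks ties toward smaller g-values [7]. It expands every cell of the rectangle spanned by the start and goal that is at least two moves from the start, since all of them have f-value $L$. For randomly placed start and goal cells, the expected search time is thus $\Omega(N^2)$ for D\* Lite as published and $\Theta(N)$ for LSS-LRTA\* with tethered tie breaking.

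We first show that conditioning on $\mathcal C$ costs only a constant factor.

**Lemma 4** *For $q<q_c$, $\mathbb P(\mathcal C)$ is bounded from below by a positive constant that depends only on $q$.*

*Proof* Let $K(x)$ be the obstacle that contains $x$, or the empty set if $x$ is unblocked. Let $D(x)$ be the distance in the maximum norm from $x$ to the nearer of the start and goal. We claim that $\mathcal C$ holds if $|K(x)|\le D(x)$ for all $x$.

This condition makes the start and goal unblocked. Assume that they are not connected, and let $A$ be the set of cells reachable from the start. A grid path from the start to the goal uses an odd number of edges between $A$ and blocked cells. It thus uses an odd number of edges between $A$ and some obstacle $K$. By Lemma 2, every grid path from the start to the goal meets $K$. If $|K|<N$, then the cells outside the bounding rectangle of $K$ form a connected subgrid, so this rectangle contains the start or the goal. In this case, and also if $|K|\ge N$, every $x\in K$ has $D(x)<|K|$, which is a contradiction.

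The events $|K(x)|\le D(x)$ are preserved by unblocking cells, so they are positively correlated by the Harris–FKG inequality [3]. At most $16j+2$ cells have $D(x)=j$. Therefore

$$\mathbb P(\mathcal C)\ge\prod_{j\ge0}\mathbb P(\kappa\le j)^{16j+2}.$$

The product is positive because $\mathbb P(\kappa=0)=1-q>0$ and $\mathbb E\kappa^2<\infty$. □

We cannot simply take expectations in Lemma 3. The cell at which a stage begins depends on the terrain, and the agent can meet one large obstacle in many stages. We therefore bound the expected effort in terms of its own square root.

*Proof of Theorem 4* By Lemma 4, it suffices to bound $\mathbb E[T\,\mathbf 1_{\mathcal C}]$. By Lemma 3, the final stage contributes at most $c_k\bigl(1+(2k+1)^2\,\mathbb E\kappa^3\bigr)$. Assume that $L>k$, since otherwise there are no ordinary stages.

*Revealing the terrain.* We run the ordinary stages on an unconditioned random grid. To *inspect* a cell means to reveal its status and, if it is blocked, its whole obstacle $K$ together with $\partial K$. Inspections serve only the analysis and give the agent no information. At the beginning of stage $m$, we inspect $x_1,\dots,x_k$, which determines $M_m$. We inspect the start cell in the first stage, and we inspect every cell when the agent observes it.

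We abort the run if the start is blocked, a search fails, or a stage $m$ is about to exceed $c_kM_m^3$ moves. By Lemma 3, this never happens on $\mathcal C$. Let

$$W=\sum_m M_m^3,$$

where the sum ranges over the ordinary stages that begin. These stages contain at most $c_kW$ moves. Stage $m$ contains at most $k+5+4c_kM_m^3$ inspections, so the total number $Q$ of inspections is at most $5c_kW$.

Let $Z_j$ be the size of the obstacle newly revealed by the $j$th inspection, or zero if there is none. Given everything revealed earlier, the unrevealed cells are still independently blocked with probability $q$. A new obstacle consists of unrevealed cells only. Thus $Z_j$ is, conditionally on the past, stochastically dominated by $\kappa$. The past also determines whether a $j$th inspection takes place. With $\mu=\mathbb E\kappa^8<\infty$, we obtain

$$\mathbb E\sum_{j\le Q}Z_j^8\le\mu\,\mathbb EQ\le5c_k\mu\,\mathbb EW.\tag{3}$$

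*Charging stages to discoveries.* Let $Y_m$ be the size of the largest obstacle newly revealed in stage $m$, or one if there is none. If $M_m=1$, then we charge stage $m$ to itself. Otherwise, $M_m=|K|$ for an obstacle $K$ that contains a cell with $h_0\le m-1$. We then charge stage $m$ to the stage $m'\ge m$ in which $K$ was revealed.

All cells inspected in stage $m'$ have $h_0\ge m'-k-1$, and $K$ contains one of them. Since $h_0$ differs by at most two between touching cells, $m'-m-k\le2(|K|-1)$. Hence at most $k+2Y_{m'}-1\le2kY_{m'}$ stages are charged to stage $m'$, and each of them has $M_m\le Y_{m'}$. By the Cauchy–Schwarz inequality,

$$W\le2k\sum_mY_m^4\le2k\Bigl(L\sum_mY_m^8\Bigr)^{1/2}\le2k\Bigl(L^2+L\sum_{j\le Q}Z_j^8\Bigr)^{1/2}.$$

Jensen's inequality and (3) now give

$$(\mathbb EW)^2\le4k^2L^2+20k^2c_k\mu\,L\,\mathbb EW.$$

Since the grid is finite, $\mathbb EW$ is finite. Thus $\mathbb EW\le(2k+20k^2c_k\mu)L$, which proves the theorem. □

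Theorem 4 does not hold for all tie-breaking rules, even at very small densities.

**Proposition 1** *Let $0<q<q_c$ and $k=1$, and let the start and goal be in the same row. If Step 1 of Fig. 1 is executed only in the first iteration, then $\mathbb E[T\mid\mathcal C]=\Omega(L^2)$.*

*Proof* For $k=1$, only the current cell is updated. With $H$ denoting the final h-values, (1) becomes

$$T=L+\sum_x\bigl(H(x)-h_0(x)\bigr).\tag{4}$$

Shifts occur only with $\ell=0$, so the anchor remains at the start until the last iteration. Let $\Delta=\mathrm{dist}(s_{\rm start},s_{\rm goal})-L$. The last iteration begins with a tether from the start to a neighbor of the goal, so $h(s_{\rm start})\ge L+\Delta$. The h-value of the tether cell $j$ moves from the start has then been raised by at least $\Delta-2j$. Hence $T\ge\Delta^2/4$.

Every path from the start to the goal contains at least $L$ moves in the compass direction of the goal. There are thus at most $\binom{L+j}{j}4^j$ such paths of length $L+j$, and each is unblocked with probability at most $(1-q)^L$. Summing over $j\le\varepsilon L$ shows that $\mathbb P(\Delta\le\varepsilon L)\to0$ for a sufficiently small $\varepsilon=\varepsilon(q)>0$. Lemma 4 completes the proof. □

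### 4.3 Mazes

We finally consider acyclic mazes, whose unblocked cells form a tree. In this section, the lookahead is one and ties are broken uniformly at random. This corresponds to the random successor order recommended in [8].

Let $\Gamma$ be the path from the start to the goal, and let $p(x)$ be the neighbor of $x$ toward the goal. For every unblocked cell $u\ne s_{\rm goal}$, choose an independent uniformly random ordering of its unblocked neighbors. For each $x$ with $p(x)=u$, let $\xi_x=1$ if $x$ precedes $p(u)$ in this ordering, and $\xi_x=-1$ otherwise. Along any path away from the goal, these signs are independent and fair.

**Theorem 5** *In every acyclic maze, the final h-values of LRTA\* with uniformly random tie breaking have the same joint distribution as the values defined by $H(s_{\rm goal})=0$ and, for $u=p(x)$,*

$$H(x)=\begin{cases}H(u)+\xi_x&\text{if }H(u)>h_0(u),\\ H(u)+1&\text{if }H(u)=h_0(u),\ x\in\Gamma,\\ \max\{h_0(x),\,H(u)+\xi_x\}&\text{if }H(u)=h_0(u),\ x\notin\Gamma,\ u\in\Gamma\setminus\{s_{\rm goal}\},\\ h_0(x)&\text{otherwise.}\end{cases}$$

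Together with (4), Theorem 5 determines the distribution of the trajectory length. Wherever the learned h-values exceed the initial ones, they follow a random walk without drift. Thus the agent fills a depression to a roughly level surface.

*Proof* Let *round $j$* of cell $u$ consist of the departures from $u$ at which its updated h-value is $j$. Such a departure leads to a neighbor $w$ with h-value $j-1$. Since the maze is acyclic, the agent can return to $u$ only from $w$. By (P3), $w$ then has h-value $j+1$, and the other neighbors of $u$ are unchanged.

Call a neighbor *eligible* if it has h-value $j-1$ at the beginning of round $j$. The agent uses the eligible neighbors once each, in uniformly random order. If $j>h_0(u)$, then all neighbors are eligible. We can thus generate the trajectory from independent uniform orderings $\pi_{u,j}$ of the neighbors of $u$, one per round.

If $u\ne s_{\rm goal}$ is visited, then its last departure leads to $p(u)$ and belongs to round $H(u)$. No cell $x$ with $p(x)=u$ is updated afterwards. Hence $H(x)=H(u)+1$ if $x$ is ineligible in this round or precedes $p(u)$ in $\pi_{u,H(u)}$, and $H(x)=H(u)-1$ otherwise. This gives the first case.

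Now let $H(u)=h_0(u)$ for such a cell $u$. The neighbor from which $u$ was first entered, if any, is ineligible in round $h_0(u)$. It is therefore not $p(u)$, which implies $u\in\Gamma$. All other neighbors begin this round with their initial h-values. This gives the second and third cases. If $u$ is unvisited or the goal, then $x$ is unvisited, except that the neighbor of the goal on $\Gamma$ ends with h-value one.

The recursion shows that $H(u)$ is determined by the orderings of cells closer to the goal than $u$. Revealing the orderings outward from the goal thus shows that the orderings $\pi_{u,H(u)}$ are independent and uniform. □

For odd $N$, a *uniformly random maze* on $\{0,\dots,N-1\}^2$ is generated as follows. The cells with two even coordinates (= rooms) are unblocked. We choose a uniformly random spanning tree of the lattice of rooms and unblock the cell between two rooms if the tree joins them. All other cells are blocked.

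**Theorem 6** *LRTA\* with uniformly random tie breaking satisfies $\mathbb ET=O(N^3)$ in every acyclic $N\times N$ maze. In a uniformly random maze with independent uniformly random start and goal rooms, $\mathbb ET=\Theta(N^3)$.*

D\* Lite needs only $O(N^2\log N)$ moves in these mazes [13], so its expected trajectory is shorter by a factor of $\Omega(N/\log N)$. The proof uses three standard facts:

- In a uniformly random spanning tree, the path from a vertex to a chosen root is a loop-erased random walk. Given this path, the branch that joins another vertex to it is the loop erasure of a random walk stopped on the path [19].
- In a planar graph, the duals of the edges outside the tree form a uniformly random spanning tree of the dual graph [12].
- If a path in $\mathbb Z^2$ connects the center of a disk of radius $r$ to its outside, then a random walk that starts within distance $d$ of the center leaves the disk before hitting the path with probability $O(\sqrt{d/r})$ (= Beurling estimate) [10].

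*Proof* For the upper bound, follow the path from the goal to a cell $x$. It has fewer than $N^2$ moves, and the first case of Theorem 5 applies whenever $H(u)>2N$. Thus $H(x)$ is at most $2N+1$ plus the largest sum of a final segment of the signs on this path. The expectation of this maximum is at most $2N$ by Doob's inequality. Now apply (4).

For the lower bound, let $\delta=(N-1)/20$. Call a cell $x$ *submerged* if its branch joins $\Gamma$ at a cell $y$, and some cell $z$ on $\Gamma$ between $y$ and the goal satisfies $h_0(w)\le h_0(z)-2\delta$ for all cells $w$ on the path from $x$ to $y$.

Fix a maze and a submerged cell $x$. The path from $z$ to $x$ has fewer than $N^2$ moves. By the reflection principle and the central limit theorem, all partial sums of the signs along it are at least $-\delta$ with probability $\Omega(1)$. In this event, $H$ is at least $h_0(z)$ plus the partial sum everywhere on the path, by induction: on $\Gamma$, each increment of $H$ is at least the corresponding sign, and from $y$ onward $H\ge h_0(z)-\delta>h_0$, so the first case of Theorem 5 applies. Hence $H(x)-h_0(x)\ge\delta$. By (4), it remains to show that the expected number of submerged cells is $\Omega(N^2)$.

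Scale the grid to the unit square and let $N$ be large. With probability $\Omega(1)$, the start is in $[0.35,0.45]\times[0.1,0.2]$ and the goal is in $[0.55,0.65]\times[0.1,0.2]$. Fix such a pair.

The path in the dual tree from a face nearest to $(0.5,0.75)$ to the outer face is the loop erasure of a random walk. By the invariance principle, there is a constant $\alpha>0$ such that, with probability at least $\alpha$, this walk stays in the strip $[0.49,0.51]\times[0,1]$ until it leaves the square through the bottom side. The maze then has a wall that forces every path from the left of the strip to the goal up to height $0.74$. Every such path contains a cell $z$ with $h_0(z)\ge0.54(N-1)$.

Let $B$ be the disk of radius $0.02$ around the start. It lies to the left of the strip, and its cells have $h_0\le0.43(N-1)$. For a room $x$ within distance $\eta$ of the start, the branch from $x$ to $\Gamma$ leaves $B$ with probability $O(\sqrt\eta)$ by the Beurling estimate. Choose the constant $\eta>0$ so that this probability is at most $\alpha/2$. With probability at least $\alpha/2$, the wall exists and the branch stays in $B$, in which case $x$ is submerged. There are $\Omega(N^2)$ such rooms $x$. □

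## 5 Conclusions

In this article, we analyzed when real-time heuristic search outperforms incremental heuristic search on four-neighbor grids with unit costs and Manhattan distances. With tethered tie breaking and a fixed lookahead, the effort of LSS-LRTA\* is governed by local exit distances. Its expectation is linear in the distance to a reachable goal at every obstacle density below the percolation threshold. Table 1 summarizes the comparison.

**Table 1** LSS-LRTA\* and D\* Lite on solvable tasks

| Terrain | LSS-LRTA\* | D\* Lite |
|---|---|---|
| Obstacles of bounded size | $O(L)$ moves (tethered ties, fixed $k$) | Can need $\Omega(N)$ moves with $L=12$ |
| Random obstacles with $q<q_c$, random start and goal | $\Theta(N)$ expected moves and search time (tethered ties, fixed $k$) | $\Omega(N^2)$ expected search time |
| Uniformly random mazes, random start and goal rooms | $\Theta(N^3)$ expected moves (random ties, $k=1$) | $O(N^2\log N)$ moves [13] |

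Our constants are large and grow polynomially with the lookahead, so they do not predict the small differences in trajectory length measured in [8]. It remains open whether Theorem 4 also holds for random tie breaking and whether the expected trajectory length of D\* Lite is linear for all $q<q_c$. It is also future work to extend the lower bound of Theorem 6 to larger lookaheads and to mazes generated by depth-first search.
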